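\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,lmodern}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathrm{K}}
\newcommand{\Kb}{\overline{\mathrm{K}}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\RPM}[1]{\mathcal{R}_{#1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fn}{\mathfrak{n}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

\title{Work-Efficient Parallel Circuits for the Rank Profile Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

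\begin{abstract}
The rank profile matrix of an $n\times n$ matrix records the ranks of all its
leading sub-matrices. Gaussian elimination finds it at the cost $O(n^\omega)$ of
a matrix product, $\omega>2$, but with a long chain of dependent steps. Even for
the rank alone, the known algebraic methods of polylogarithmic depth are
randomized or exceed this cost by a power of $n$.
We construct deterministic arithmetic networks for the rank profile matrix, and
for a PLUQ decomposition revealing it, that have polylogarithmic depth and lose
at most logarithmic factors in size.
Over an ordered field they are uniform, of size $O(n^\omega)$ and depth
$O(\log^4 n)$.
Over an arbitrary field they have size $O(n^\omega\log^4 n)$ and depth
$O(\log^6 n)$, and they are non-uniform: they contain a table of constants, valid
for all inputs, which a random choice provides but which we do not construct
explicitly.
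Along the way, we obtain uniform division-free circuits of depth $O(\log^3 n)$ for
the characteristic polynomial and the adjugate over any commutative ring, within
the size $O(n^\omega)$ recently reached by Villard.
\end{abstract}

\section{Introduction}

In exact linear algebra, much of what an elimination reveals lies in the
positions of its pivots: they give the rank, the first independent rows and
columns, and the shape of the echelon forms. Dumas, Pernet and
Sultan~\cite{DPS15,DPS17} gathered this information in one invariant. The
\emph{rank profile matrix} $\RPM{A}$ of $A$ is the unique $0/1$ matrix, with at
most one $1$ in each row and column, such that
\[
\rank (\RPM{A})_{1..i,1..j}=\rank A_{1..i,1..j}\qquad\text{for all } i,j.
\]
The non-zero rows of any leading sub-matrix of $\RPM{A}$ form the \emph{row rank
profile} of the same sub-matrix of $A$, that is, its lexicographically first row
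basis, and likewise for columns. A decomposition $A=PLUQ$ of rank $r$, with $P,Q$
permutation matrices, $L$ unit lower triangular and $U$ upper triangular,
\emph{reveals} $\RPM{A}$ when $P\,\mathrm{diag}(I_r,0)\,Q=\RPM{A}$. It is shown
in~\cite{DPS15} that a lexicographic pivot search combined with row and column
rotations produces such a decomposition, and that echelon forms and the LEU and
Bruhat decompositions follow by permutations.

Block eliminations compute these objects with $O(n^\omega)$ operations. They
offer some parallelism~\cite{Mal10,DPS13}, and their communication cost has
recently been studied~\cite{ET26}, but their recursive calls wait for one
another. We ask whether this waiting can be removed without doing more work. The
pivoting strategy matters here, since elimination with partial pivoting is
P-complete, even over $\mathbb{F}_2$~\cite{LMM99}.

\paragraph{Parallel linear algebra and its cost}
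Csanky~\cite{Csa76} inverted matrices in characteristic zero in depth
$O(\log^2 n)$ with about $n^{\omega+1}$ operations, and Berkowitz~\cite{Ber84}
obtained the determinant over any commutative ring within similar bounds. In
characteristic zero the overhead was reduced in~\cite{PS78,GP89}, but remained a
power of $n$. The rank reduces to one characteristic polynomial over an ordered
field~\cite{IMR80}. Over a general field $\K$, Mulmuley~\cite{Mul87} reduces it
to a characteristic polynomial whose coefficients have degree of order $n^2$ in
an extra variable. For integer or well-conditioned matrices, numerical iterations
avoid the overhead, with a depth that depends on the entries~\cite{Pan87}.

With randomization, the overhead is only logarithmic. This is due to Kaltofen and
Pan~\cite{KP91,KP92} for the determinant, the inverse and the rank, and to
Eberly~\cite{Ebe91} for maximal independent sets of vectors and for the PLU
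decomposition of an invertible matrix. The usual way to make such an algorithm
correct on all inputs at once is to fix many random choices~\cite{HS80}. It
multiplies the size by about $n^2$, the number of input entries. To our
knowledge, no deterministic network of polylogarithmic depth and size close to
$n^\omega$, uniform or not, was known for the rank.

Lastly, following the block Krylov approach of Kaltofen and Villard~\cite{KV04},
Villard~\cite{Vil26} has just shown that the characteristic polynomial can be
computed with $O(n^\omega)$ operations over any commutative ring.

\medskip
In this paper we show that the whole output of the elimination can be computed
deterministically in polylogarithmic depth, at the cost of a matrix product up to
logarithmic factors. The construction is uniform over ordered fields and
non-uniform over the others; Table~\ref{tab:results} gives the bounds.

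In section~\ref{sec:tiles} we split the rank profile matrix into four tiles that
do not depend on each other. This requires no pivot, only generalized inverses.
In section~\ref{sec:det} we compute certain bivariate determinants without
division, in size $O(n^\omega)$ and depth $O(\log^3 n)$. The characteristic
polynomial is a special case. Its size bound is Villard's, and we claim no
priority for that bound or for the way it is reached; we give a full proof
because we need the depth and the bivariate statement.
Section~\ref{sec:inner} deals with the main difficulty, which is singular
matrices over an arbitrary field. One bivariate determinant delivers about $n^2$
coefficients for the price of one matrix product. We turn them into a test that
fails only in codimension $\Omega(n^2)$ on a matrix of large rank, so that a
constant number of fixed tests handle all such matrices.
Section~\ref{sec:main} assembles the main result, Theorem~\ref{th:main}.

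\begin{table}[htb]\small\centering
\begin{tabular}{lllll}
\toprule
\textbf{Output}&\textbf{Domain}&\textbf{Size}&\textbf{Depth}&\textbf{Uniform}\\
\midrule
char.\ polynomial, adjugate & commutative ring & $O(n^\omega)$ & $O(\log^3n)$ & yes\\
\midrule
$\RPM{A}$ and PLUQ & ordered field & $O(n^\omega)$ & $O(\log^4n)$ & yes\\
$\RPM{A}$ and PLUQ & infinite field & $O(n^\omega\log n)$ & $O(\log^5n)$ & no\\
$\RPM{A}$ and PLUQ & finite field & $O(n^\omega\log^4 n)$ & $O(\log^6n)$ & no\\
\bottomrule
\end{tabular}
\caption{The deterministic networks constructed in this paper}\label{tab:results}
\end{table}

A \emph{network} over a field $\K$ is an acyclic graph of gates of bounded
fan-in: inputs, constants, field operations, tests for zero, Boolean operations,
and selections between two values according to a bit~\cite{vzG86}. A
\emph{circuit} over a commutative ring $\R$ uses only inputs, constants and
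$+,-,\times$. The \emph{size} is the number of gates and the \emph{depth} is the
length of a longest path. A family is \emph{uniform} if its constants lie in a
fixed finite set and its $n$-th member can be written down deterministically in
time polynomial in $n$. We fix a recursive bilinear algorithm for matrix
multiplication over the domain at hand, of exponent $2<\omega\le3$; it has size
$O(n^\omega)$ and depth $O(\log n)$. Padding with zeros, we take input matrices
to be square, of order a power of two. We write $A_{i..j,k..l}$ for a contiguous
sub-matrix, with $*$ for a full range, and $\Kb$ for an algebraic closure of $\K$.

\section{The rank profile matrix by independent tiles}\label{sec:tiles}

\begin{definition}
An \emph{inner inverse} of a matrix $C$ is any matrix $C^-$ such that $CC^-C=C$.
\end{definition}

We use two immediate properties: the kernel of $I-CC^-$ is the column space of
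$C$, and $C^-C$ has the same kernel as $C$. An inner inverse of a rectangular
matrix is obtained by padding it with zeros and keeping a leading block of the
result.

To obtain a problem that is stable under splitting, we view leading sub-matrices
as intervals of columns.

\begin{definition}
Let $M$ have $2b$ columns. For $0\le i,j\le b$, put
$\rho_M(i,j)=\rank M_{*,i+1..b+j}$. Let $\Delta(M)$ be the $b\times b$ integer
matrix with entries
\[
\Delta(M)_{i,j}=\rho_M(i,j)-\rho_M(i-1,j)-\rho_M(i,j-1)+\rho_M(i-1,j-1).
\]
\end{definition}

For $M=\begin{bmatrix}I_n&A\end{bmatrix}$ we have
$\rho_M(i,j)=n-i+\rank A_{1..i,1..j}$. The last term counts the ones in
$(\RPM{A})_{1..i,1..j}$, hence
\begin{equation}\label{eq:delta}
\RPM{A}=\Delta\left(\begin{bmatrix}I_n&A\end{bmatrix}\right).
\end{equation}

\begin{algorithm}[htb]
\caption{Tiles$(M)$}\label{alg:tiles}
\begin{algorithmic}[1]
\Require $M$ with $2b$ columns and at most $2b$ rows, $b$ a power of two
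\Ensure $\Delta(M)$
\If{$b=1$}
 \State \textbf{return} $\rank M_{*,1}+\rank M_{*,2}-\rank M$
\EndIf
\State Split $M=\begin{bmatrix}M_1&M_2&M_3&M_4\end{bmatrix}$ into blocks of $b/2$ columns
\ForAll{$(\alpha,\beta)\in\{1,2\}\times\{3,4\}$, in parallel,}
 \State $C\gets$ the blocks strictly between $M_\alpha$ and $M_\beta$ (possibly none)
 \State $N\gets(I-CC^-)\begin{bmatrix}M_\alpha&M_\beta\end{bmatrix}$
 \State $\Delta_{\alpha,\beta}\gets\text{Tiles}(N^-N)$
\EndFor
\State \textbf{return} $\begin{bmatrix}\Delta_{1,3}&\Delta_{1,4}\\\Delta_{2,3}&\Delta_{2,4}\end{bmatrix}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:tiles}
Algorithm~\ref{alg:tiles} is correct. If inner inverses of order $n$ are computed
in size $O(n^\omega\log^c n)$ and depth $O(\log^{c'}n)$, with $c\ge0$ and
$c'\ge1$, then $\RPM{A}$ is computed in size $O(n^\omega\log^c n)$ and depth
$O(\log^{c'+1}n)$.
\end{theorem}

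\begin{proof}
The case $b=1$ is the definition. Otherwise fix $(\alpha,\beta)$, and let
$i_0=(\alpha-1)b/2$ and $j_0=(\beta-3)b/2$. For $0\le i,j\le b/2$, the columns
counted in $\rho_M(i_0+i,j_0+j)$ are the last $b/2-i$ columns of $M_\alpha$, all
those of $C$, and the first $j$ columns of $M_\beta$. As the kernel of $I-CC^-$
is the column space of $C$,
\[
\rho_M(i_0+i,j_0+j)=\rank C+\rho_N(i,j).
\]
The constant $\rank C$ cancels in the differences, so $\Delta(N)$ is the required
tile. The $b\times b$ matrix $N^-N$ has the same kernel as $N$, hence the same
rank on every set of columns. Thus $\Delta(N^-N)=\Delta(N)$.

Start from~\eqref{eq:delta}. Level $k$ of the recursion consists of $4^k$
independent calls, each performing $O(1)$ products and inner inverses of order
$2n/2^k$. There are $O(\log n)$ levels, and $\sum_k4^k2^{-k\omega}$ converges.
\end{proof}

\begin{example}
Unfolding the recursion, $(\RPM{A})_{i,j}=1$ exactly when the columns $e_i$ and
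$a_j$ of $\begin{bmatrix}I_n&A\end{bmatrix}$ are non-zero and proportional modulo
the columns lying between them. For
$A=\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$ the four columns are
$e_1,\ e_2,\ a_1=e_2,\ a_2=e_1+e_2$. The condition holds for $(e_2,a_1)$ and
$(e_1,a_2)$ only, so
$\RPM{A}=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.
\end{example}

Algorithm~\ref{alg:tiles} can be seen as a two-dimensional counterpart of Eberly's
reduction for independent subsets~\cite{Ebe91}. In the tile recursive
eliminations of~\cite{Mal10,DPS13}, the four calls run in three successive
stages; here they run in one.

\section{Determinants without division}\label{sec:det}

In this section $\R$ is a commutative ring and all circuits are uniform. We call
\emph{$(m,e)$-product} a product of two $m\times m$ matrices over $\R[x,y]$ of
degree $O(e)$ in each variable. Cantor and Kaltofen~\cite{CK91} multiply
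polynomials of degree $\delta$ over any algebra with $O(\delta\log\delta)$
simultaneous multiplications and $O(\delta\log\delta\log\log\delta)$ additions,
in depth $O(\log\delta)$. By Kronecker substitution, an $(m,e)$-product therefore has
\begin{equation}\label{eq:prod}
\text{size } O(m^\omega e^2\log^2 2e)\quad\text{and depth } O(\log 2me).
\end{equation}

\subsection{Block Toeplitz systems}

The next lemma is a block form of Newton's iteration on displacement generators,
as used by Pan~\cite{Pan92} and in~\cite{KP91}.

\begin{lemma}\label{lem:toep}
Let $S=\R[y]/(y^p)$ with $p=O(e)$. Let $T\in S^{em\times em}$ be block Toeplitz
with $m\times m$ blocks, and congruent modulo $y$ to a permutation matrix known
in advance. For $b\in S^{em\times m}$, a circuit computes $T^{-1}b$ at the cost
of $O(\log 2e)$ successive $(m,e)$-products.
\end{lemma}

\begin{proof}
As $y$ is nilpotent, $T$ has an inverse $W$. Number the blocks from $0$, and let
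$J$ be the nilpotent matrix that shifts blocks down by one position. The matrix
$JT-TJ$ vanishes outside its first block row and last block column. Hence
$JT-TJ=UV$, where $U\in S^{em\times2m}$ and $V\in S^{2m\times em}$ are read off
$T$, and where the first $m$ columns of $U$ are those of the identity.

Put $U'=WU$ and $V'=VW$, so that $WJ-JW=U'V'$. Denoting block columns by
subscripts, this gives $W_{j+1}=JW_j+U'V'_j$ for $j<e-1$, whence
\begin{equation}\label{eq:gs}
W_j=J^jW_0+\sum_{k<j}J^kU'V'_{j-1-k}.
\end{equation}
Here $W_0$ consists of the first $m$ columns of $U'$. Thus \eqref{eq:gs}
expresses $W$ as a block Toeplitz matrix plus a product of two block Toeplitz
matrices, all filled with entries of $U'$ and $V'$. Such an expression, like $T$
itself, is applied to $O(m)$ columns or rows with $O(1)$ $(m,e)$-products.

Suppose that $\tilde U\equiv U'$ and $\tilde V\equiv V'$ modulo $y^k$.
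Substituting them in~\eqref{eq:gs} defines $\tilde W\equiv W \bmod y^k$. Then
\[
U'-\bigl(\tilde U+\tilde W(U-T\tilde U)\bigr)=(I-\tilde WT)(U'-\tilde U)\equiv0 \mod y^{2k},
\]
and in the same way $\tilde V+(V-\tilde VT)\tilde W\equiv V' \bmod y^{2k}$. For
$k=1$, approximations are obtained by permuting $U$ and $V$. After
$\lceil\log_2p\rceil$ steps they are exact, and \eqref{eq:gs} yields $Wb$.
\end{proof}

\subsection{A bivariate determinant}

Let $Z_n$ be the cyclic shift of order $n$, mapping $e_i$ to $e_{i+1}$, with
indices $0,\dots,n-1$ taken modulo $n$. Following Strassen~\cite{Str73}
and~\cite{KV04}, we avoid divisions by working with power series around an input
for which all divisors are known units. There are two variables, and each in turn
plays this role for the other.

\begin{theorem}\label{th:biv}
Fix an integer $d\ge1$, and let $n$ be a power of two. Let
$M\in\R[x,y]^{n\times n}$ have degree at most $d$ in each variable, with
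\[
M(x,0)=I-x^dZ_n\qquad\text{and}\qquad M(0,y)=I-y^dZ_n.
\]
A circuit of size $O(n^\omega)$ and depth $O(\log^3n)$ computes all coefficients
of $\det M$.
\end{theorem}

\begin{proof}
For a power of two $m\le n$, put $e=dn/m$. Let $E$ be the $n\times m$ matrix
formed by the unit vectors whose index is a multiple of $n/m$, and set
\[
G_m=E^TM^{-1}E\in\R[[x,y]]^{m\times m}.
\]
Note that $G_{m/2}$ is a sub-matrix of $G_m$. For $m=n,n/2,\dots,1$ we compute
$G_m$ modulo $(x^{2e},y^{2e})$. For $m=n$ this takes $O(1)$ matrix products,
since $e=d$ and $M(0,0)=I$.

\smallskip\emph{A recurrence in $x$.}
Work over $S=\R[y]/(y^p)$, for some $p\le4e$. Write $M=\sum_{i=0}^dM_ix^i$, where
$M_0=I-y^dZ_n$ is invertible, and expand $M^{-1}E=\sum_kw_kx^k$ and
$G_m=\sum_kg_kx^k$, with $w_k=0$ for $k<0$. For $k\ge1$ we have
$w_k=-M_0^{-1}\sum_{i=1}^dM_iw_{k-i}$. Stack $w_k,\dots,w_{k-d+1}$ into
$s_k\in S^{dn\times m}$. Then $s_k=F^ks_0$ for a block companion matrix $F$ such that
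\begin{equation}\label{eq:comp}
\det(I-xF)=\det(M_0^{-1}M),
\end{equation}
and $g_k=\Pi s_k$ for a constant matrix $\Pi$. The block Hankel matrix
$H=(g_{i+j})_{0\le i,j<e}$ thus factors as
\[
H=\begin{bmatrix}\Pi\\ \vdots\\ \Pi F^{e-1}\end{bmatrix}\mathcal K,
\qquad \mathcal K=\begin{bmatrix}s_0&\cdots&s_{e-1}\end{bmatrix},
\]
and both factors are square, because $em=dn$.

Now $E^TZ_n^kE$ equals $Z_m^{l}$ if $k=ln/m$, and vanishes if $n/m$ does not
divide $k$. So $G_m(x,0)=\sum_lx^{el}Z_m^l$. Modulo $y$, the non-zero blocks of
$H$ are therefore $I_m$ at position $(0,0)$ and $Z_m$ at the positions with
$i+j=e$: this is a known permutation matrix. Hence $H$ is invertible over $S$,
and so is $\mathcal K$.

Consequently $s_e=\sum_{j<e}s_jq_j$ for some $q_j\in S^{m\times m}$. Multiplying
by $\Pi F^k$ gives
\begin{equation}\label{eq:rec}
g_{k+e}=\sum_{j<e}g_{k+j}\,q_j\qquad\text{for all }k\ge0.
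\end{equation}
The equations with $k<e$ form a system with matrix $H$, and involve only
$g_0,\dots,g_{2e-1}$. After reversing the order of the block columns,
Lemma~\ref{lem:toep} computes the $q_j$. Let $D=I-\sum_{j<e}q_jx^{e-j}$.
By~\eqref{eq:rec}, $G_mD$ is a polynomial of degree less than $e$ in $x$, which
is thus known. Multiplying it by $D^{-1}\bmod x^{4e}$, obtained by Newton's
iteration from $D(0)=I$, gives $G_m \bmod x^{4e}$ over $S$.

\smallskip\emph{Halving $m$.}
With $p=2e$, the above extends $G_m$ from precision $(x^{2e},y^{2e})$ to
precision $(x^{4e},y^{2e})$. The hypotheses are symmetric in $x$ and $y$. So the
same procedure, with the variables exchanged and $p=4e$, extends it to precision
$(x^{4e},y^{4e})$. A sub-matrix of the result is $G_{m/2}$ to the required precision.

\smallskip\emph{The last step.}
For $m=1$ we have $e=dn$, and we compute $D$ with $p=2e$. Now
$\mathcal K^{-1}F\mathcal K$ is the companion matrix with last column
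$(q_0,\dots,q_{e-1})^T$, so $D=\det(I-xF)$. By~\eqref{eq:comp},
$\det M\equiv(1-y^{e})D \bmod y^{2e}$. This determines $\det M$, whose degree in
$y$ is at most $e$.

\smallskip\emph{Cost.}
Each value of $m$ takes $O(\log2e)$ successive $(m,e)$-products.
By~\eqref{eq:prod} the depth is $O(\log^3n)$. Writing $m=n/2^k$, the size is
$O\bigl(n^\omega\sum_k2^{(2-\omega)k}(k+1)^3\bigr)=O(n^\omega)$.
\end{proof}

\subsection{Characteristic polynomial and adjugate}

For $C\in\R^{n\times n}$, write $\det(\sigma I-C)=\sum_{k=0}^nc_k\sigma^k$ and
$\adj(\sigma I-C)=\sum_{k=0}^nN_k\sigma^k$. The Cayley--Hamilton theorem gives
\begin{equation}\label{eq:Nk}
N_k=\sum_{j>k}c_jC^{j-k-1}.
\end{equation}

\begin{corollary}\label{cor:charpoly}
Given $C$ and $\lambda_0,\dots,\lambda_n\in\R$, a circuit of size $O(n^\omega)$
and depth $O(\log^3n)$ computes $c_0,\dots,c_n$ and $\sum_k\lambda_kN_k$. Inparticular it computes $\det C$ and $\adj C$.
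\end{corollary}

\begin{proof}
The $c_k$ are, up to sign and order, the coefficients of $\det(I+zC)$, which
padding with zeros does not change. For $n$ a power of two, apply
Theorem~\ref{th:biv} to $M=I-(x+y)Z_n-xyC$ and substitute $y=-x$. The result is
$\det(I+x^2C)$.

The $(i,j)$ entry of $N_k$ is $-\partial c_k/\partial C_{j,i}$, so
$\sum_k\lambda_kN_k$ is read off the gradient of $\sum_k\lambda_kc_k$. By the
theorem of Baur and Strassen~\cite{BS83}, in the form due to Kaltofen and
Singer~\cite{KS91}, the gradient of the output of a circuit is computed by a
circuit whose size and depth are larger by a constant factor only.
\end{proof}

\begin{corollary}\label{cor:fitting}
Let $C\in\K^{n\times n}$, and let $\nu\ge0$ be the multiplicity of $0$ as a root
of its characteristic polynomial. A uniform network of size $O(n^\omega)$ and
depth $O(\log^3n)$ computes a matrix $\Gamma$, commuting with $C$, such that the
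image of $I-C\Gamma$ is $\ker C^\nu$. In particular $\rank(I-C\Gamma)=\nu$.
\end{corollary}

\begin{proof}
Find $\nu$ by testing the $c_k$ for zero, and let $\Gamma=-N_\nu/c_\nu$. Write
the characteristic polynomial as $\sigma^\nu h(\sigma)$. By~\eqref{eq:Nk},
$I-C\Gamma=h(C)/c_\nu$. Now $\K^n=\ker C^\nu\oplus\ker h(C)$, the first summand
has dimension $\nu$, and $h(C)$ is invertible on it.
\end{proof}

\section{How to find an inner inverse}\label{sec:inner}

\subsection{Ordered fields}

Here the Gram matrix suffices, as in~\cite{IMR80}.

\begin{lemma}\label{lem:ordered}
Over an ordered field, a uniform network of size $O(n^\omega)$ and depth
$O(\log^3n)$ computes an inner inverse of any $n\times n$ matrix $A$.
\end{lemma}

\begin{proof}
Let $C=A^TA$. Since $v^Tv=0$ implies $v=0$, we have $\ker C^2=\ker C=\ker A$.
With $\Gamma$ from Corollary~\ref{cor:fitting}, it follows that
$A(I-\Gamma C)=0$. So $\Gamma A^T$ is an inner inverse of $A$.
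\end{proof}

Over $\mathbb F_2$ or $\mathbb C$, the matrix $A^TA$ can vanish while $A$ has
rank $n/2$. The rest of this section treats arbitrary fields. We look for a
matrix $G$ such that the rank of $A-AGA$ is smaller than that of $A$ by a
constant factor, and then iterate.

\subsection{Tests}

\begin{definition}\label{def:test}
Let $m\le n$ be a power of two. A \emph{test of width $m$} is a triple
$(Y,X_1,X_2)$, with $Y$ of dimensions $m\times n$ and $X_1,X_2$ of dimensions
$n\times m$. For an $n\times n$ matrix $A$, put $B_i=YAX_i$ and
\begin{equation}\label{eq:f}
f(\sigma,t)=\det\bigl(\sigma^3I-\sigma(1+t^2)Z_m+t(B_1+tB_2)\bigr)=\sum_{k=0}^{3m}f_k(t)\,\sigma^k.
\end{equation}
The test \emph{succeeds on $A$} if $f_k$ is a non-zero polynomial for some
$k<3m/4$. Otherwise it \emph{fails}.
\end{definition}

The term in $Z_m$ is there only to make $f$ computable by Theorem~\ref{th:biv}.

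\begin{lemma}\label{lem:test}
Suppose that $2m+1$ distinct elements of $\K$ are available. From $B_1$ and $B_2$,
a network of size $O(m^\omega)$ and depth $O(\log^32m)$ decides whether the test
succeeds on $A$. If it does, the network also returns $t_0\in\K$ and
$\Theta\in\K^{m\times m}$ such that $G=(X_1+t_0X_2)\Theta Y$ satisfies
\[
\rank(A-AGA)<\rank A-m/4.
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:biv}, with $d=2$, to
\[
M(x,y)=I-(x^2+y^2)Z_m+xy(yB_1+xB_2).
\]
The matrix in~\eqref{eq:f} is $\sigma^3M(t/\sigma,1/\sigma)$. Hence the
coefficient of $x^ay^b$ in $\det M$ is that of $t^a\sigma^{3m-a-b}$ in $f$.

Let $\nu$ be the least index with $f_\nu\ne0$; it exists since $f_{3m}=1$. The
test succeeds if and only if $\nu<3m/4$. As $\deg f_\nu\le2m$, one of the $2m+1$
given elements, say $t_0$, satisfies $f_\nu(t_0)\ne0$. Finding $\nu$ and $t_0$
takes $O(m^2)$ gates and depth $O(\log 2m)$. Put $X=X_1+t_0X_2$,
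$B=B_1+t_0B_2=YAX$, and
\[
C=\begin{bmatrix}0&0&-t_0B\\ I&0&(1+t_0^2)Z_m\\0&I&0\end{bmatrix}.
\]
This block companion matrix has characteristic polynomial $f(\sigma,t_0)$, of
which $0$ is a root of multiplicity $\nu$. Corollary~\ref{cor:fitting} gives
$\Gamma$ with $\rank(I-C\Gamma)=\nu$. Let $\Theta=-t_0\Gamma_{3,1}$, where
$\Gamma_{3,1}$ is the bottom left block of $\Gamma$. The top left block of
$I-C\Gamma$ is then $I-B\Theta$, which therefore has rank at most $\nu$.

The products $AG=(AX\Theta)Y$ and $B\Theta=Y(AX\Theta)$ have eigenspaces of equal
dimension for the eigenvalue $1$. So $\dim\ker(I-AG)\ge m-\nu>m/4$. This kernel
is contained in the column space of $A$, hence
$\rank\bigl((I-AG)A\bigr)=\rank A-\dim\ker(I-AG)$.
\end{proof}

\subsection{Pencils with few non-zero eigenvalues}

Failure of a test is the vanishing of $\Theta(m^2)$ coefficients. We have to show
that a constant fraction of these conditions are independent on every component
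of their zero set. All dimensions below are taken over $\Kb$.

The starting point is the following bound. In characteristic zero it is a case of
a theorem of Charbonnel and Moreau~\cite{CM09}. We need all characteristics, and
we prove it by the method used for the nilpotent cone of Higgs
bundles~\cite{Lau88,CL16}.

\begin{lemma}\label{lem:nil}
The variety $\mathcal N$ of pairs $(C_1,C_2)$ of $b\times b$ matrices such that
$C_1+tC_2$ is nilpotent over $\Kb(t)$ has dimension at most $3b(b-1)/2$.
\end{lemma}

\begin{proof}
On the projective line, let $\fg=\mathcal{E}nd(\cO^b)$. A pair $(C_1,C_2)$ is a
section $\phi\in H^0(\fg(1))$. If $\phi\in\mathcal N$, the kernels $F_j$ of
$\phi^j:\cO^b\to\cO(j)^b$ are saturated, and so form a flag of subbundles
\[
0=F_0\subset F_1\subset\dots\subset F_h=\cO^b,\qquad h\le b.
\]
Since $\cO^b/F_j$ embeds in $\cO(j)^b$, we have $-b^2\le\deg F_j\le0$. Flags of
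subbundles with such degrees are morphisms of bounded degree from $\mathbb P^1$
to finitely many flag varieties. They are parametrized by a scheme $\mathcal H$
of finite type, whose tangent space at a morphism is the space of sections of
the pulled back tangent bundle~\cite[Chapters I and II]{Kol96}. For a flag $F$,
this space is $H^0(\fg/\fp)$, where $\fp\subset\fg$ is the subbundle of
endomorphisms preserving every $F_j$. Let $\fn\subset\fp$ consist of those that
map every $F_j$ into $F_{j-1}$, and let
\[
a=\rank\fn=\rank(\fg/\fp)\le b(b-1)/2.
\]

Let $\mathcal I\subset H^0(\fg(1))\times\mathcal H$ be the closed subscheme of
pairs $(\psi,F)$ such that $\psi F_j\subset F_{j-1}(1)$ for all $j$. We claim
that when $F$ is the kernel flag of $\phi\in\mathcal N$, the tangent space of
$\mathcal I$ at $(\phi,F)$ has dimension $3a$. The components of $\mathcal I$
through such points then have dimension at most $3b(b-1)/2$, and their
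projections cover $\mathcal N$, which proves the lemma.

A first order deformation $(\phi+\varepsilon\dot\phi,(1+\varepsilon\xi)F)$ stays in
$\mathcal I$ if and only if $\dot\phi+[\phi,\xi]$ vanishes modulo $\fn(1)$. So the
tangent space is the kernel of
\[
\alpha:H^0(\fg(1))\oplus H^0(\fg/\fp)\longrightarrow H^0\bigl((\fg/\fn)(1)\bigr),\qquad
(\dot\phi,\xi)\longmapsto\dot\phi+[\phi,\xi].
\]
The bracket $[\phi,\cdot\,]$ maps the exact sequence
$0\to\fp\to\fg\to\fg/\fp\to0$ to the exact sequence
$0\to\fn(1)\to\fg(1)\to(\fg/\fn)(1)\to0$. As $H^1(\fg)=H^1(\fg(1))=0$, the long
exact sequences identify the cokernel of $\alpha$ with that of
$H^1(\fp)\to H^1(\fn(1))$.

By the Jordan form, the centralizer of $\phi$ over $\Kb(t)$ has dimension
$\sum_j(\rank F_j/F_{j-1})^2=\rank\fp-\rank\fn$, and it is contained in $\fp$.
Hence $[\phi,\cdot\,]:\fp\to\fn(1)$ is surjective at the generic point. On a
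curve, such a map is surjective on $H^1$. Thus $\alpha$ is surjective.

Finally, $\fp/\fn=\bigoplus_j\mathcal{E}nd(F_j/F_{j-1})$ has degree zero, so
$\fg/\fp$ and $\fg/\fn$ have the same degree $\delta$. Both are quotients of a
trivial bundle, so they and their positive twists have no $H^1$. By
Riemann--Roch,
\[
\dim\ker\alpha=2b^2+(\delta+a)-\bigl(\delta+2(b^2-a)\bigr)=3a.\qedhere
\]
\end{proof}

Let $\epsilon_j(C)$ denote the coefficient of $z^j$ in $\det(I+zC)$.

\begin{corollary}\label{cor:few}
Let $0\le\rho\le b$ be integers. The pairs of $b\times b$ matrices such that
$\epsilon_j(C_1+tC_2)$ is the zero polynomial for all $j>\rho$ form a variety of
codimension at least $(b^2-\rho^2)/2$.
\end{corollary}

\begin{proof}
This variety is a cone, so each of its components contains the origin. The
coefficients of $\epsilon_j(C_1+tC_2)$ for $1\le j\le\rho$ are
$\sum_{j=1}^{\rho}(j+1)=\rho(\rho+3)/2$ further equations. They cut each
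component down to a non-empty subset of $\mathcal N$. By Krull's theorem and
Lemma~\ref{lem:nil}, the codimension is at least
\[
2b^2-\frac{3b(b-1)}2-\frac{\rho(\rho+3)}2=\frac{b^2-\rho^2+3(b-\rho)}2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:codim}
If $A\in\Kb^{n\times n}$ has rank $r\ge m$, the tests of width $m$ that fail on
$A$ form a variety of codimension at least $m^2/64$ in $\Kb^{3nm}$.
\end{lemma}

\begin{proof}
We split according to $b=\rank YA$. The map $Y\mapsto YA$ is a linear surjection
onto a copy of the space of $m\times r$ matrices. So the $Y$ with a given
$b\le7m/8$ have codimension $(m-b)(r-b)\ge m^2/64$.

Now fix $Y$ with $b>7m/8$, and consider the set $\Phi$ of pairs $(X_1,X_2)$ for
which the test fails. Let $\rho=\lfloor3m/4\rfloor$. For $\rho<j\le m$ we have
$3(m-j)<3m/4$, so $f_{3(m-j)}$ vanishes on $\Phi$. In the expansion
of~\eqref{eq:f}, a term of degree $j'$ in the entries of $X_1,X_2$ has degree at
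most $3(m-j')$ in $\sigma$, with equality exactly when its other factors all come
from $\sigma^3I$. Hence $f_{3(m-j)}$ has degree at most $j$ in these entries, and
its homogeneous part of degree $j$ is $t^j\epsilon_j(B_1+tB_2)$.

It follows that the points at infinity of the projective closure of $\Phi$ lie in
the projectivization of the cone
\[
\Phi_\infty=\{(X_1,X_2):\ \epsilon_j(B_1+tB_2)=0\text{ for all }j>\rho\},
\]
and so $\dim\Phi\le\dim\Phi_\infty$. Factor $YA=UV$ with $U$ of dimensions
$m\times b$ and $V$ of dimensions $b\times n$, both of rank $b$. Then
$\epsilon_j(B_1+tB_2)=\epsilon_j(VX_1U+tVX_2U)$, and $X\mapsto VXU$ is a linear
surjection onto the $b\times b$ matrices. By Corollary~\ref{cor:few},
$\Phi_\infty$ has codimension at least
\[
\frac{b^2-\rho^2}2\ge\frac12\Bigl(\frac{49}{64}-\frac{36}{64}\Bigr)m^2>\frac{m^2}{64}.\qedhere
\]
\end{proof}

\begin{remark}
Asking for $\det(B_1+tB_2)\ne0$ would be a simpler test, but one zero row in $Y$
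defeats it, which is a condition of codimension only $n$. For $m$ of order $n$, a
codimension of order $n^2$ is reached because Definition~\ref{def:test} tolerates
a constant fraction of zero eigenvalues.
\end{remark}

\subsection{One table for all matrices}

\begin{definition}
A \emph{table} of order $n$ is a triple $(\mathbf Y,\mathbf X_1,\mathbf X_2)$,
with $\mathbf Y\in\K^{512n\times n}$ and
$\mathbf X_1,\mathbf X_2\in\K^{n\times512n}$. For each power of two $m\le n$,
cutting the rows of $\mathbf Y$ and the columns of $\mathbf X_1,\mathbf X_2$ into
consecutive groups of $m$ yields $512n/m$ tests of width $m$. The table is
\emph{good} if, for each such $m$ and each $A\in\Kb^{n\times n}$ with
$m\le\rank A<2m$, one of its tests of width $m$ succeeds on $A$.
\end{definition}

We count the bad tables in the manner of Heintz and Schnorr. Define the degree of
an affine variety as the sum of the degrees of its irreducible components. We use
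three facts from~\cite{Hei83,HS80}:
\begin{enumerate}
\item the zero set of $s$ polynomials of degree at most $\delta$ has degree at most $\delta^s$;
\item taking the closure of the image under a linear map does not increase the degree;
\item a variety $V\subset\Kb^N$ has at most $\deg V\cdot|\Sigma|^{\dim V}$ points
in $\Sigma^N$, for any finite set $\Sigma$.
\end{enumerate}
No attempt is made to optimize the numerical constants.

\begin{lemma}\label{lem:table}
Let $\Sigma\subset\K$ be finite, with $|\Sigma|\ge(8n)^{384}$. A table whose
entries are drawn uniformly and independently from $\Sigma$ is good with
probability at least $1-2^{-1500n}$.
\end{lemma}

\begin{proof}
Let $N$ be the number of entries of a table, and fix $m$. Every matrix of rank
less than $2m$ is a product $UV$, with $(U,V)$ in the space
$\Kb^{n\times2m}\times\Kb^{2m\times n}$, of dimension $4nm$. Let $\mathcal W$ be
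the variety of triples $(U,V,\text{table})$ such that all tests of width $m$ fail
on $UV$. Let $\mathcal W^\circ$ be its open subset where $\rank UV\ge m$.

The tests of width $m$ use disjoint entries of the table. By
Lemma~\ref{lem:codim}, every fiber of $\mathcal W^\circ$ over a pair $(U,V)$ thus
has codimension at least $(512n/m)\cdot m^2/64=8nm$ in $\Kb^N$. Therefore
$\dim\mathcal W^\circ\le N-4nm$.

Failure of one test is expressed by at most $m(2m+1)\le3m^2$ equations, of degree
at most $4m$ in the entries of $U$, $V$ and the table. So
$\deg\mathcal W\le(4m)^{1536nm}$. The closure of $\mathcal W^\circ$ is a union of
components of $\mathcal W$ and obeys the same bound. Projecting to $\Kb^N$, the
tables that are bad for $m$ lie in a variety of dimension at most $N-4nm$ and
degree at most $(4m)^{1536nm}$. Their proportion in $\Sigma^N$ is at most
\[
\bigl((4m)^{384}/|\Sigma|\bigr)^{4nm}\le2^{-1536nm}.
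\]
Summing over $m$ concludes.
\end{proof}

\begin{algorithm}[htb]
\caption{Inner inverse over an arbitrary field}\label{alg:inner}
\begin{algorithmic}[1]
\Require $A\in\K^{n\times n}$; as constants, a good table and $2n+1$ distinct elements of $\K$
\Ensure $H$ such that $AHA=A$
\State $H\gets0$
\For{$\lfloor\log_{8/7}n\rfloor+1$ rounds}
 \State $A'\gets A-AHA$
 \State Run all tests of the table on $A'$, in parallel, by Lemma~\ref{lem:test}
 \If{some test succeeds}
  \State Let $G$ come from the first successful test of largest width
  \State $H\gets H+(I-HA)\,G\,(I-AH)$\label{line:update}
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:inner}
If $\K$ has at least $(8n)^{384}$ elements, there is a network of size
$O(n^\omega\log n)$ and depth $O(\log^4n)$ that computes an inner inverse of every
$A\in\K^{n\times n}$.
\end{theorem}

\begin{proof}
A good table exists by Lemma~\ref{lem:table}; we use it in
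Algorithm~\ref{alg:inner}. Since $A'=A(I-HA)=(I-AH)A$, line~\ref{line:update}
replaces $A'$ by $A'-A'GA'$. (This is McCoy's identity from the theory of regular
rings~\cite{BM50}.) Suppose that $A'$ has rank $r>0$. As the table is good, a
test of width greater than $r/2$ succeeds. By Lemma~\ref{lem:test}, the new rank
is less than $7r/8$. So $A-AHA=0$ at the end.

In a round, the matrices $B_i$ of all tests are diagonal blocks of the two
products $\mathbf YA'\mathbf X_i$. The tests then take size
$\sum_m(512n/m)\,O(m^\omega)=O(n^\omega)$ and depth $O(\log^3n)$. With $O(n^2)$
further gates and depth $O(\log n)$, we select $t_0$ and form the matrix
$\boldsymbol\Theta$ of order $512n$ which holds the chosen $\Theta$ in the
diagonal position of its test and is zero elsewhere. If no test succeeds, it is
zero. Then $G=(\mathbf X_1+t_0\mathbf X_2)\boldsymbol\Theta\mathbf Y$. There are
$O(\log n)$ rounds.
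\end{proof}

\section{Networks for rank profiles and triangularizations}\label{sec:main}

Once the pivots are known, what remains is an LU decomposition without pivoting,
which reduces to inversion in a standard way~\cite{Pan87}. Below, the
$n\times r$ factor $L$ and the $r\times n$ factor $U$ are output padded with zeros.

\begin{lemma}\label{lem:pluq}
Over any field, a uniform network of size $O(n^\omega)$ and depth $O(\log^4n)$
computes, from $A$ and $\RPM{A}$, a PLUQ decomposition of $A$ revealing $\RPM{A}$.
\end{lemma}

\begin{proof}
Let $(i_1,j_1),\dots,(i_r,j_r)$ be the positions of the ones in $\RPM{A}$, with
$i_1<\dots<i_r$. Define $P$ and $Q$ so that $B=P^TAQ^T$ starts with the rows
$i_1,\dots,i_r$ and the columns $j_1,\dots,j_r$ of $A$, the others following in
increasing order. Then $P\,\mathrm{diag}(I_r,0)\,Q=\RPM{A}$. Prefix counts give
$r$, $P$ and $Q$ in size $O(n^2\log n)$ and depth $O(\log^2n)$.

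For $k\le r$, the sets $\{i_1,\dots,i_k\}$ and $\{j_1,\dots,j_k\}$ are the row and
column rank profiles of $A_{1..i_k,*}$. A row basis and a column basis meet in an
invertible sub-matrix, so the first $r$ leading principal minors of $B$ are
non-zero. The Schur complement of the leading $r\times r$ block is zero in $B$,
and is therefore the identity in $B'=B+\mathrm{diag}(0_r,I_{n-r})$. Thus $B'$ has
an LU decomposition with invertible factors. The first $r$ columns of its lower
factor and the first $r$ rows of its upper factor give $B=LU$.

To factor $B'=\left[\begin{smallmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{smallmatrix}\right]$,
split in halves, first compute $S=B_{22}-B_{21}B_{11}^{-1}B_{12}$. Then factor
$B_{11}=L_1U_1$ and $S$ recursively and in parallel. The off-diagonal blocks of the
factors are $B_{21}U_1^{-1}$ and $L_1^{-1}B_{12}$. With
Corollary~\ref{cor:charpoly} for the inverses, this gives the stated size and depth.
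\end{proof}

The pivots are taken here by increasing row index, and the remaining rows and
columns keep their order. This is therefore the very decomposition that the
lexicographic search with rotations of~\cite[Algorithm~1]{DPS15} produces.

\begin{theorem}\label{th:main}
Let $\K$ be a field. For every $n$ there is a deterministic network that
computes, for every $A\in\K^{n\times n}$, the rank profile matrix $\RPM{A}$ and a
PLUQ decomposition revealing it, with the following bounds.
\begin{enumerate}
\item[(a)] If $\K$ is ordered: a uniform family, of size $O(n^\omega)$ and depth $O(\log^4n)$.
\item[(b)] If $\K$ is infinite: a non-uniform family, of size $O(n^\omega\log n)$ and depth $O(\log^5n)$.
\item[(c)] If $\K$ is finite: a non-uniform family, of size $O(n^\omega\log^4n)$ and depth $O(\log^6n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pluq} it suffices to compute $\RPM{A}$. Case (a) combines
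Theorem~\ref{th:tiles} with Lemma~\ref{lem:ordered}. Case (b) combines it with
Theorem~\ref{th:inner}, using one good table for each power of two up to $2n$.

In case (c), take an extension of $\K$ of degree $\ell=O(\log n)$ with at least
$(16n)^{384}$ elements, and build the network of (b) over it. Ranks, and hence
$\RPM{A}$, are unchanged by the extension. Each gate is simulated over $\K$ in
size $O(\ell^3)$ and depth $O(\log^32\ell)=O(\log n)$; for a division, invert the
matrix of multiplication by the divisor with Corollary~\ref{cor:charpoly}.
\end{proof}

The rank and the rank profiles of the leading sub-matrices are read from
$\RPM{A}$. Row and column echelon forms and the LEU and Bruhat decompositions
follow within the same bounds, by the permutations described
in~\cite[Sections 6 and 8]{DPS15}. So do the persistence pairs of a filtered
complex with $n$ simplices, since they are the ones in the rank profile matrix of
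its boundary matrix with the rows reversed~\cite{CEM06}.

Over a fixed finite field each gate is a Boolean circuit of constant size, which
gives the following.

\begin{corollary}
Over a fixed finite field, the rank, the rank profile matrix and a PLUQ
decomposition of an $n\times n$ matrix have non-uniform Boolean circuits of size
$O(n^\omega\log^4n)$ and depth $O(\log^6n)$.
\end{corollary}

\begin{remark}
The decomposition of Lemma~\ref{lem:pluq} cannot be cheaper than matrix
multiplication, because of the identity
\[
\begin{bmatrix}I&0&Y\\X&I&0\\0&0&I\end{bmatrix}=
\begin{bmatrix}I&0&0\\X&I&0\\0&0&I\end{bmatrix}
\begin{bmatrix}I&0&Y\\0&I&-XY\\0&0&I\end{bmatrix}.
\]
\end{remark}

\begin{remark}
In cases (b) and (c), the tables hold $O(n^2)$ elements of $\K$ or of its
extension. By Lemma~\ref{lem:table}, a single random draw from a set of
$(16n)^{384}$ elements gives, with probability greater than $1-2^{-1000}$, a
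network that is correct on all inputs. Checking $CC^-C=C$ for each inner inverse
ensures that even a bad table can only cause a reported failure, never a wrong
answer. We do not know how to construct good tables deterministically in
polynomial time, and a uniform version of (c) remains open.
\end{remark}

\end{document}
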